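# Learned Projections for Non-stationary Linear Bandits: The Minimax Price of Compressed Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommender systems often shorten a high-dimensional context by a linear projection before making a decision. For linear bandits, the known regret bounds for this practice grow linearly with the horizon. We determine what compression costs when the projection may be learned. The agent faces $A$ arms with $n$-dimensional contexts, chooses a $d\times n$ matrix in each round, and sees only the projected contexts and its reward. For every $A$, every $d\gtrsim\log^2(nT)$ and every horizon $T\ge n^5$, the stationary minimax regret against oblivious contexts is
$$\tilde\Theta\Big(n\sqrt{T\min\{1,\ \log A/d\}}\Big).$$
Thus polylogarithmically many numbers per context give regret $\tilde O(n\sqrt T)$, which is the worst-case optimal rate even with full contexts. Data-independent projections, in contrast, force linear regret. Against adaptive contexts and large arm sets, the minimax rate becomes $\tilde\Theta(n^{3/2}\sqrt{T/d})$. When the parameter drifts within a budget $B$, our policy attains the optimal dependence $B^{1/3}T^{2/3}$. It draws the rows of its projection in the way that Thompson sampling draws perturbations.

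## I. Introduction

A large recommender system compares many items, each described by a long feature vector, for users whose tastes change. A common remedy for the size of the data is to give the decision-maker a short projection of each vector.

Ghoorchian, Kortukov and Maghsudi [1] study this design in a non-stationary linear bandit. Their agent sees $d$-dimensional Gaussian projections of $n$-dimensional contexts and runs discounted Thompson sampling on them. Their regret bound, like the earlier stationary bound in [2], contains a term $\varepsilon T$, where $\varepsilon$ is the distortion of the projection. This leaves a basic question open: how much regret is unavoidable for an agent that sees only $d$ linear measurements of each context?

We show that the linear term comes from choosing the projection without looking at the data. An agent that learns its projection achieves square-root regret without ever seeing a full context, even that of the arm it plays. No sparsity, low rank or context distribution is assumed. Lower bounds show that the dependence on $n$, $d$, $A$ and $T$ is optimal up to logarithms.

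The rest of this section gives the model and earlier work. Section II describes the policy, and Section III states the bounds. Section IV concludes, and the proofs are in the Appendix.

### A. Problem Setting and Notations

There are $A\ge2$ arms and $T\ge3$ rounds. In round $t$, arm $a$ has context $x_{a,t}\in\mathbb R^n$ and reward
$$r_{a,t}=x_{a,t}^\top\theta_t^*+\eta_{a,t},\qquad \|x_{a,t}\|\le1,\quad\|\theta_t^*\|\le1 .$$
The noise vectors $(\eta_{a,t})_a$ are independent across rounds and of the agent's randomness. Each entry is 1-subGaussian, meaning $\mathbb Ee^{s\eta_{a,t}}\le e^{s^2/2}$ for all $s$. The parameter path is fixed in advance and has variation $B_T=\sum_{t<T}\|\theta^*_{t+1}-\theta^*_t\|$.

Fix $d\le n$. In round $t$, the agent

1. chooses $P_t\in\mathbb R^{d\times n}$ using its past observations and its randomness;
2. observes $z_{a,t}=P_tx_{a,t}$ for every arm;
3. plays an arm $a_t$ and observes $r_{a_t,t}$.

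The contexts are *oblivious* if they form an arbitrary sequence fixed in advance. They are *adaptive* if those of round $t$ may depend on the projections, arms and rewards of earlier rounds. The dynamic regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_a x_{a,t}^\top\theta_t^*-x_{a_t,t}^\top\theta_t^*\Big).$$
The minimax regret with budget $B$ is the infimum over policies of the supremum of $\mathbb E[\mathcal R(T)]$ over environments with $B_T\le B$.

Put $\ell=\log(2A)$ and $L=\lceil\log_2(nT)\rceil$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Theta$ hide powers of $L$ only. For matrices, $\|\cdot\|$ is the operator norm.

### B. Related Works

With full contexts, the stationary minimax regret is $\tilde\Theta(\sqrt{nT\min\{n,\ell\}})$ in the oblivious case [3]–[6]. Adaptivity costs more when arms are few [7], but $\tilde O(n\sqrt T)$ is always attainable [6]. Under drift, the dependence $B^{1/3}T^{2/3}$ is unavoidable even with two arms [8]. Hu et al. [9] attain it for changing, fully observed arm sets by restarting policies that tolerate misspecification, such as that of [10].

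The closest works are [1] and [2], which use one fixed projection. Covariance sketching [11] saves computation but reads full contexts. The policy in [12] selects which coordinates to observe. The policy in [13] observes random coordinates and needs contexts of low intrinsic dimension. For unknown context distributions, [14] transmits about $5n$ bits per context. We know of no earlier sublinear regret bound for arbitrary contexts when $d\ll n$ linear measurements are observed.

Several of our ingredients come from earlier work:

- Layered elimination, which separates the design from the noise, is due to Auer [3], and its use with restarts follows [9].
- Gaussian perturbations shaped by the current uncertainty come from linear Thompson sampling [15].
- Gaussian widths replace union bounds in the experimental designs of [16], [17].
- Unbiased feature estimates from partial observations appear in [18], [19].
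- Our matrix update resembles the randomized curvature updates of [20]. Schatten moments are an established tool for random matrix products [21].
- Fisher information gives lower bounds under observation constraints in [22].

## II. Decision-Making Strategy

Compression creates two difficulties. Least squares needs the context of the played arm, which the agent does not have. Moreover, when $\log A$ exceeds $d$, a short random projection cannot estimate the uncertainty of every arm. We replace least squares by an instrumental-variable update, and we test the uncertainty of a whole set of arms at once.

The policy has $L$ layers, and layer $k$ aims at accuracy $2^{-k}$. It keeps an estimate $\mu_k\in\mathbb R^n$ and an invertible matrix $M_k$ with $\|M_k\|\le1$. Informally, $(M_kM_k^\top)^{-1}$ is a rescaled posterior covariance. For a sufficiently large absolute constant $C_0$, set
$$m=\Big\lfloor\frac d{2L}\Big\rfloor-1,\qquad \Gamma=\begin{cases}n^2\min\{1,\ell/d\}&\text{for oblivious contexts},\\ n^3L/d&\text{for adaptive contexts},\end{cases}$$
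$$N_k=\big\lceil C_0(n^3L^5+4^kL^4\Gamma)\big\rceil,\qquad \alpha_k=32nL/N_k .$$

**Projection.** Consider one layer and drop its index. In each round it draws independent standard Gaussian $G,G'\in\mathbb R^{m\times n}$ and $h\in\mathbb R^n$. It contributes the rows
$$\mu^\top,\qquad GM^{-1},\qquad G'M^{-1},\qquad h^\top M^{-1}\tag{1}$$
to $P_t$. In total there are $L(2m+2)\le d$ rows. Writing $y_a=M^{-1}x_{a,t}$, the agent observes $\mu^\top x_{a,t}$, $Gy_a$, $G'y_a$ and $h^\top y_a$.

**Test and exploration.** The layer receives a set $S$ of surviving arms and computes a statistic $\hat W$. If $\hat W$ exceeds a threshold $\tau$, it plays an arm $a_t\in S$ and forms a vector $v$, the instrument. Write $u=y_{a_t}/\hat W$. One of two rules is used throughout.

*Rule I (oblivious contexts with $\ell\le m/64$).* Set $q=m$, $\tau=3$ and $\hat W=\max_{a\in S}\|Gy_a\|/\sqrt m$. The arm $a_t$ attains this maximum, and $v=G'^\top G'u/m$.

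*Rule II (all other cases).* Set $q=1$ for oblivious contexts and $q=m$ for adaptive ones. Set $\tau=3+3\sqrt{\min\{n,2\ell\}/q}$. For a $q\times n$ matrix $E$, define
$$F(E)=\max_{a\in S}\|Ey_a\|/\sqrt q .$$
Split $G$ into $m/q$ blocks of $q$ rows, and let $\hat W$ be the average of $F$ over these blocks. Let $\bar G$ be the first $q$ rows of $G'$. The arm $a_t$ attains the maximum in $F(\bar G)$, and
$$v=\frac{\bar G^\top\bar Gu}{\sqrt q\,\|\bar Gu\|}.$$

With $q=1$, Rule II selects an arm using one Gaussian vector and takes that same vector, up to sign, as the instrument. The selection itself correlates the instrument with the unseen context.

**Update.** With $\hat u=hh^\top u$, the layer performs
$$\tilde M=M\Big(I+\frac\alpha2\hat uv^\top\Big),\qquad \mu\leftarrow\mu+\frac{\alpha}{\hat W}\big(r_{a_t,t}-\mu^\top x_{a_t,t}\big)\tilde M^{-\top}v,\qquad M\leftarrow\operatorname{clip}(\tilde M).\tag{2}$$
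Here $\operatorname{clip}$ lowers every singular value above one to one. The matrix $\tilde M$ is almost surely invertible. Although $u$ is unobserved, both $v$ and $\hat u$ can be computed from (1).

---

**Algorithm 1: Layered elimination with learned projections**

**Input:** $d$, $T$ and a block length $H\in\{1,\dots,T\}$.

At the start of each block of $H$ rounds, set $\mu_k=0$ and $M_k=I/T$ for all $k$. In round $t$:

1. Form $P_t$ from (1), observe the projected contexts, and let $S$ contain all arms.
2. For $k=1,\dots,L$, compute $\hat W$ for layer $k$.
   - If $\hat W>\tau$, play the prescribed arm, apply (2) to layer $k$ only, and end the round.
   - Otherwise the layer *passes*. Keep the arms $a\in S$ with $\mu_k^\top x_{a,t}\ge\max_{a'\in S}\mu_k^\top x_{a',t}-2^{1-k}$.
3. If all layers pass, play any arm in $S$.

---

The time per round is $O(dnA+dn^2+n^3)$. The cost per arm is $O(dn)$, as for a fixed projection, but the agent also maintains $n\times n$ matrices.

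## III. Theoretical Analysis

**Theorem 1.** *If $C_0L^2\le d\le n$, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R(T)]\le C\Big(L^2\,T\sqrt{\Gamma/H}+L\tau HB_T+L^5n^3\,T/H\Big).$$

*Proof.* See Appendix V-C1. ∎

Suppose that $B_T\le B\le2T$. Taking $H=\min\{T,\lceil\Gamma^{1/3}(T/(\tau B))^{2/3}+(n^3T/(\tau B))^{1/2}\rceil\}$, with $H=T$ when $B=0$, gives
$$\mathbb E[\mathcal R(T)]=\tilde O\Big(\sqrt{\Gamma T}+(\Gamma\tau B)^{1/3}T^{2/3}+\sqrt{n^3\tau BT}+n^3\Big).\tag{3}$$

**Theorem 2.** *In each case below, every policy has at least the stated expected regret on some environment with standard Gaussian noise.*

*(a) Oblivious contexts, $B_T=0$ and $n^3\le T\le e^n$:*
$$c\,n\sqrt{T\min\{1,\ell/d\}}.$$

*(b) Oblivious contexts, $B_T=0$ and $\log T\le d\le n/4$, if the policy draws $P_1,\dots,P_T$ before play, from any joint law:*
$$c\,T\sqrt{\min\{1,\ell/d\}}.$$

*(c) Oblivious contexts, $B_T\le B$, $n/\sqrt T\le B\le T/n^2$, $A\ge T^3$ and $\log T\le d\le cn/\log T$:*
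$$c\,d^{-5/6}n^{2/3}B^{1/3}T^{2/3}.$$

*(d) Adaptive contexts, $B_T\le B$, $T\ge n^5(1+B)$, $A\ge e^{50d}$ and $\log T\le d\le cn$:*
$$c\big(n^{3/2}\sqrt{T/d}+n(B/d)^{1/3}T^{2/3}\big).$$

*Proof.* See Appendix V-C2. ∎

**Corollary 1.** *Let $C_0L^2\le d\le n$ and $T\ge n^5(1+B)$. The minimax regret is as follows.*

| Contexts | Conditions | Minimax regret |
|---|---|---|
| Oblivious | $B=0$, any $A\ge2$ | $\tilde\Theta\big(n\sqrt{T\min\{1,\ell/d\}}\big)$ |
| Oblivious | $A\ge T^3$, $d\le cn/L$, and $d,\ell=\tilde O(1)$ | $\tilde\Theta\big(n\sqrt T+n^{2/3}B^{1/3}T^{2/3}\big)$ |
| Adaptive | $B=0$, $A\ge e^{50d}$, $d\le cn$ | $\tilde\Theta\big(n^{3/2}\sqrt{T/d}\big)$ |
| Adaptive | $A\ge e^{50d}$, $d\le cn$, $\ell=\tilde O(d)$ | $\tilde\Theta\big(n^{3/2}\sqrt{T/d}+n(B/d)^{1/3}T^{2/3}\big)$ |

*Proof.* In rows two and four, $\tau=\tilde O(1)$. In every row, the assumption on $T$ absorbs the last two terms of (3). Theorem 2 gives the lower bounds, with part (a) covering $B<n/\sqrt T$ in row two. ∎

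Compared with full contexts, the first row is larger by the factor $\sqrt{n/\min\{n,\,d+\log A\}}$, up to logarithms. A choice among $A$ arms is therefore worth about $\log A$ measurements. With exponentially many arms, compression to polylogarithmic dimension costs only logarithmic factors. The third row shows that this last conclusion requires oblivious contexts.

## IV. Conclusion

We determined the minimax cost of observing contexts through $d$ linear measurements. Learning the projection turns linear regret into square-root regret and preserves the optimal rate under drift.

The characterization does not cover short horizons or $d<C_0L^2$. Under drift, tuning $H$ requires an upper bound on the variation, and the dependence on $n$ and $d$ is matched only in the regimes of Corollary 1. The exact rate for adaptive contexts with few arms also remains open. We have not optimized constants or run experiments.

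## V. Appendix

### A. Notations

In Lemmas 2–6 we fix one block and one layer $k$, and drop the layer index. We number the rounds of the block from 1 and let $B'$ be the variation within it. Constants in these lemmas do not depend on $C_0$, which is chosen last.

Put $p=4L$, so that $e^{-p}\le(nT)^{-4}$. The parameters satisfy
$$n\ge m\ge\frac{d}{4L}\ge64p,\qquad N\alpha=32nL,\qquad N\alpha^2nL^3\le\frac{1024}{C_0}.\tag{4}$$
An event is *likely* if it fails with probability at most $C(nT)^{-2}$. For a random vector $X$, write $|X|_j=(\mathbb E\|X\|^j)^{1/j}$.

Under Rule I, a test is *accurate* if $\frac12\|y_a\|\le\|Gy_a\|/\sqrt m\le\frac32\|y_a\|$ for all $a\in S$. Under Rule II, it is accurate if $W/2\le\hat W\le3W/2$, where $W$ is the mean of $F$ at a standard Gaussian matrix. Since $W\ge\sqrt{2/\pi}\max_{a\in S}\|y_a\|$, an accurate test under either rule gives
$$\max_{a\in S}\|y_a\|\le3\hat W .\tag{5}$$

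An update is *regular* if it is among the layer's first $N$ updates and all of the layer's tests so far, including the current one, were accurate. Regularity does not depend on the current $(G',h)$. At a regular update, $\mathbb E'$ denotes expectation over $(G',h)$ given the past, the current contexts and the current tests. Define
$$\Lambda=\mathbb E'[vu^\top],\qquad K=v(u-\hat u/2)^\top,\qquad Q=I-\alpha K .$$

Let $f_t=M^\top(\theta_t^*-\mu)$ at the start of round $t$. The prediction error of arm $a$ is then $y_a^\top f_t$. By the singular value decomposition, $\operatorname{clip}(\tilde M)=\tilde MR$ for a symmetric $R$ with $0\prec R\preceq I$. Substituting in (2), with $\eta=\eta_{a_t,t}$, shows that an update acts as
$$f\leftarrow R\Big(Qf-\frac\alpha{\hat W}\eta v\Big).\tag{6}$$

We split $f_t$ into two parts.

- The *noise part* $\xi_t$ starts at zero and follows (6) at regular updates.
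- The *bias part* $b_t$ starts at $\theta_1^*/T$ and becomes $RQb_t$ at regular updates. At the end of round $t$, it is increased by $M^\top(\theta^*_{t+1}-\theta^*_t)$.

As long as all updates are regular, $f_t=\xi_t+b_t$.

### B. Auxiliary Results

**Lemma 1.** *The following facts are known.*

*(a) ([23]–[25]) A $\kappa$-Lipschitz function of a standard Gaussian vector, minus its mean, is $\kappa$-subGaussian. A standard Gaussian $q\times n$ matrix has expected operator norm at most $\sqrt q+\sqrt n$. If $\omega$ is a uniform unit vector in $\mathbb R^n$ and a fixed $P$ has $d$ orthonormal rows, then $\mathbb P(\|P\omega\|^2\ge25d/n)\le e^{-10d}$.*

*(b) (Talagrand's comparison inequality; see [24, Sec. 8.6], [26]) Suppose that $\mathbb Ee^{y^\top\xi}\le e^{\sigma^2\|y\|^2/2}$ for all $y$. Let $\mathcal Y\subset\mathbb R^n$ be finite and $g$ standard Gaussian. With probability at least $1-2e^{-s^2}$,*
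$$\max_{y\in\mathcal Y}|y^\top\xi|\le C\sigma\Big(\mathbb E\max_{y\in\mathcal Y}|y^\top g|+s\max_{y\in\mathcal Y}\|y\|\Big).$$

*(c) ([27]; see also [21]) If $\mathbb E[Y\mid X]=0$ and $j\ge2$, then $|X+Y|_j^2\le|X|_j^2+(j-1)|Y|_j^2$.*

*(d) (van Trees [28]) Let $\phi\sim\mathcal N(0,s^2I_n)$. Suppose that the data have a smooth, bounded likelihood with centered score, and that the Fisher information matrix has expected trace at most $\mathcal I$. Then every estimator satisfies $\mathbb E\|\hat\phi-\phi\|^2\ge n^2/(\mathcal I+n/s^2)$.*

### C. Main Results

Theorem 1 rests on Lemmas 2–6.

**Lemma 2.** *It is likely that all tests are accurate. At a regular update, the following hold for every unit vector $e$, with moments taken under $\mathbb E'$.*

*(i) $\mathbb E'K=\Lambda/2$, $\ e^\top\Lambda e\ge0$, $\ \operatorname{tr}\Lambda\le4$, and $\mathbb E'[v^\top(I-M^\top M)\hat u]\ge1/3$.*

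*(ii) $|v|_{2p}\le C\sqrt{n/q}$, $\ \big|\,\|v\|(\|u\|+\|\hat u\|)\big|_{2p}\le Cn\sqrt L$, and $|Ke|_{2p}\le C\sqrt n\,L$.*

*(iii) For oblivious contexts, $\mathbb E'(e^\top v)^2\le4/q+2e^\top\Lambda e$ and $\mathbb E'[KK^\top+K^\top K]\preceq CnI$.*

*Proof.* Under Rule I, Lemma 1(a) and a union bound show that a test fails with probability at most $2Ae^{-m/32}\le e^{-m/64}$. Under Rule II, $\hat W$ has mean $W$ and is Lipschitz in $G$ with constant $\max_{a\in S}\|y_a\|/\sqrt m\le W\sqrt{\pi/(2m)}$. The failure probability is therefore at most $2e^{-m/(4\pi)}$. Both bounds are at most $e^{-p}$, and there are at most $T$ tests.

(i) The vector $h$ is independent of $(u,v)$, and $\mathbb E_h\hat u=u$. Hence $\mathbb E'K=\Lambda/2$.

Under Rule I, $u$ is fixed and $\mathbb E'v=u$, so $\Lambda=uu^\top$. Accuracy gives $2/3\le\|u\|\le2$, and $\|Mu\|=\|x_{a_t,t}\|/\hat W\le1/3$. The last expectation in (i) equals $\|u\|^2-\|Mu\|^2\ge1/3$.

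Under Rule II, $v^\top y_{a_t}=F(\bar G)$, so $\operatorname{tr}\Lambda=W/\hat W\in[2/3,2]$. By the definitions of $F$ and $v$,
$$F\big(\bar G(I-2ee^\top)\big)\ge v^\top(I-2ee^\top)y_{a_t}=F(\bar G)-2(e^\top v)(e^\top y_{a_t}).$$
The reflection preserves the law of $\bar G$, so taking expectations gives $e^\top\Lambda e\ge0$. Finally, $\|M^\top x_{a,t}\|\le1$, and Lemma 1(a) gives
$$\mathbb E'[v^\top M^\top Mu]\le\frac{\mathbb E'\max_a\|\bar GM^\top x_{a,t}\|}{\tau\sqrt q}\le\frac{\sqrt q+\sqrt{\min\{n,2\ell\}}}{\tau\sqrt q}=\frac13 .$$

(ii) Under Rule I, $\|v\|\le\|G'\|\|G'u\|/m$. Under Rule II, $\|v\|\le\|\bar G\|/\sqrt q$. Lemma 1(a), Cauchy–Schwarz and (4) give the first bound. By (5), $\|u\|\le3$. Given $(u,v)$, Cauchy–Schwarz gives $|\hat u|_{2p}\le C\sqrt{nL}$ and $|e^\top\hat u|_{2p}\le CL$. The other two bounds follow.

(iii) Under Rule I, $\mathbb E'(e^\top v)^2=(1+1/m)(e^\top u)^2+\|u\|^2/m$. Under Rule II with $q=1$, the vector $v$ is a standard Gaussian up to sign, so this moment equals 1. This proves the first claim and implies $\mathbb E'vv^\top\preceq12I$.

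For $w=u-\hat u/2$ we have $\mathbb E_hww^\top=(\|u\|^2I+2uu^\top)/4\preceq7I$. The second claim follows from $KK^\top=\|w\|^2vv^\top$ and $K^\top K=\|v\|^2ww^\top$. ∎

**Lemma 3.** *It is likely that the layer makes fewer than $N$ updates, all of them regular.*

*Proof.* Let $s_i$ be the singular values of $M$, and define
$$\Psi(M)=\tfrac12\|M\|_F^2-\log|\det M|=\sum_i\big(s_i^2/2-\log s_i\big).$$
This potential is at least $n/2$ and starts at no more than $n/2+nL$. Clipping does not increase it.

At a regular update, put $X=\alpha\|v\|\|\hat u\|$ and $D=-\frac\alpha2v^\top(I-M^\top M)\hat u$. Then $|D|\le X/2$, and $\mathbb E'D\le-\alpha/6$ by Lemma 2(i). If $X\le1$, the inequality $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$ gives
$$\Psi(\tilde M)-\Psi(M)=\frac\alpha2v^\top M^\top M\hat u+\frac{\alpha^2}8\|M\hat u\|^2\|v\|^2-\log\Big|1+\frac\alpha2v^\top\hat u\Big|\le D+X^2 .$$

By Lemma 2(ii), $|X|_p\le\beta:=C\alpha n\sqrt L$. By (4), $pN\beta^2\le Cn/C_0$. Markov's inequality makes it likely that $X\le e\beta\le1$ at every regular update, in which case $\sum X^2\le n$. Lemma 1(c) gives $|\sum(D-\mathbb E'D)|_p\le\beta\sqrt{pN}$, so this sum is likely at most $n$.

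On these events, $N$ regular updates would change $\Psi$ by at most $-N\alpha/6+2n<-nL$, which is impossible. Since all tests are likely accurate, the lemma follows. ∎

**Lemma 4.** *In every round of the block, $\mathbb E\|b_t\|\le2(1/T+B')$.*

*Proof.* At a regular update, Lemma 2 and (4) give
$$\mathbb E'\|RQb\|^2\le\|b\|^2-\alpha b^\top\Lambda b+C\alpha^2nL^2\|b\|^2\le(1+1/N)\|b\|^2 .$$
Let $J_t\le N$ count the regular updates before round $t$, and put $\tilde b_t=(1+1/N)^{-J_t/2}b_t$. Since $\|M\|\le1$, Minkowski's inequality gives $|\tilde b_{t+1}|_2\le|\tilde b_t|_2+\|\theta^*_{t+1}-\theta^*_t\|$. Sum over rounds and use $\|b_t\|\le2\|\tilde b_t\|$. ∎

The next lemma shows that the noise in $f_t$ is spread evenly over directions. It is the reason that $M$ moves with half the step of $\mu$ in (2). The difference leaves a contraction, which removes noise in the directions favored by $v$.

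**Lemma 5.** *Let the contexts be oblivious and put $\gamma=q/N$. Start from $\Sigma=0$, and set $\Sigma\leftarrow R(Q\Sigma Q^\top+\gamma vv^\top)R$ at each regular update. It is likely that $\|\Sigma\|\le C$ throughout the block.*

*Proof.* Let $\Phi=n+\operatorname{tr}\Sigma^p$. We show that each regular update satisfies
$$\mathbb E'\Phi_{\rm new}\le(1+Cp/N)\Phi .\tag{7}$$
Multiplication by $R$ on both sides does not increase a Schatten norm, so we omit it. The new matrix is then $\Sigma+\Delta_1+\Delta_2$, where
$$\Delta_1=-\alpha(K\Sigma+\Sigma K^\top),\qquad\Delta_2=\alpha^2K\Sigma K^\top+\gamma vv^\top .$$
Expand the trace of its $p$-th power into products, giving $\Sigma,\Delta_1,\Delta_2$ the degrees $0,1,2$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. The terms of positive degree fall into three groups.

*The term $p\operatorname{tr}(\Sigma^{p-1}(\Delta_1+\gamma vv^\top))$.* By Lemma 2(i) and (iii), its expectation is at most
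$$p\sum_i\lambda_i^{p-1}\Big(\frac4N+\Lambda_{ii}(2\gamma-\alpha\lambda_i)\Big).$$
We have $\Lambda_{ii}\ge0$ and $2\gamma\le\alpha$. Thus $\lambda_i^{p-1}\Lambda_{ii}(2\gamma-\alpha\lambda_i)$ is nonpositive if $\lambda_i\ge1$, and at most $2\gamma\Lambda_{ii}$ otherwise. Also $\sum_i\lambda_i^{p-1}\le\Phi$ and $\gamma\le n/N\le\Phi/N$. The total is at most $12p\Phi/N$.

*The other terms of degree two.* There are at most $2p^2$ of them. Each has the form $\alpha^2\operatorname{tr}(\Sigma^jK_1\Sigma^{p-j}K_2)$, with $0\le j\le p$ and $K_1,K_2\in\{K,K^\top\}$. Its absolute value is at most
$$\alpha^2\sum_{i,l}(\lambda_i^p+\lambda_l^p)(K_{il}^2+K_{li}^2)=2\alpha^2\operatorname{tr}\big(\Sigma^p(KK^\top+K^\top K)\big).$$
By Lemma 2(iii) and (4), their total expectation is at most $Cp^2\alpha^2n\Phi\le Cp\Phi/N$.

*Terms of degree at least three.* Put $X=\alpha\|K\|+\sqrt\gamma\|v\|$. The Schatten $p$-norms of $\Sigma,\Delta_1,\Delta_2$ are at most $\Phi^{1/p}$ times $1,\ 2X,\ X^2$, respectively. Hölder's inequality bounds the sum of these terms by $\Phi\sum_{j=3}^{2p}\binom{2p}{j}X^j$.

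Lemma 2(ii) gives $|X|_{2p}\le\chi:=C(\alpha n\sqrt L+\sqrt{n/N})$, and
$$N\chi^3\le C\big(n^6L^{9/2}/N^2+n^{3/2}/\sqrt N\big)\le C/L^2 .$$
Hence $(2p\chi)^3\le Cp/N\le1$. The expected sum is at most $\Phi\sum_{j\ge3}(2p\chi)^j/j!\le Cp\Phi/N$.

This proves (7). There are at most $N$ regular updates. By the maximal inequality for nonnegative supermartingales, it is likely that $\Phi\le n(nT)^2e^{Cp}$ throughout. Taking $p$-th roots proves the lemma. ∎

**Lemma 6.** *It is likely that $\max_{a\in S}|y_a^\top\xi_t|\le2^{-k}$ in every round in which the layer passes with an accurate test.*

*Proof.* By the choice of $N$, it suffices to prove the bound $CL^2\sqrt{\Gamma/N}$.

*Oblivious contexts.* Let $\mathcal T_j$ be the set of rounds in which layer $j$ updates. Let $\mathcal D_k$ be generated by all Gaussian draws of the block, together with the sets $\mathcal T_j$ and their noise vectors for $j<k$. We claim two properties.

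1. The rounds that reach layer $k$, its incoming sets $S$, its tests, its played arms and its matrices $M$ are $\mathcal D_k$-measurable.
2. Given $\mathcal D_k$, the noise vectors outside $\bigcup_{j<k}\mathcal T_j$ are independent and keep their original laws.

Both hold for $k=1$, because a layer's rewards affect only its own $\mu$. Suppose that they hold for $k$. Then $\mathcal T_k$ is $\mathcal D_k$-measurable and disjoint from the earlier sets. Revealing its noise leaves the law of the remaining noise unchanged. It also determines $\mu_k$ in every round, and hence the sets sent to layer $k+1$. This proves the claim by induction.

Consequently $\xi_t=\sum_sc_s\eta_{a_s,s}$, where the vectors $c_s$ are $\mathcal D_k$-measurable and the noises are conditionally independent. Since $\hat W>\tau$ at updates, (6) gives
$$\sum_sc_sc_s^\top\preceq\frac{\alpha^2}{\tau^2\gamma}\Sigma .$$
The event in Lemma 5 is $\mathcal D_k$-measurable. On it, $\xi_t$ conditionally satisfies the hypothesis of Lemma 1(b) with $\sigma=CnL/(\tau\sqrt{Nq})$.

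In a passing round, (5) gives $\max_{a\in S}\|y_a\|\le3\tau$. The width $\mathbb E\max_{a\in S}|y_a^\top g|$ is at most $3\tau\sqrt{2\ell}$ under Rule I, and equals $W\le2\tau$ under Rule II. Apply Lemma 1(b) with $s^2=p$, and take a union bound over rounds. The error is likely at most
$$CnL\sqrt{\frac{\ell+L}{mN}}\quad\text{under Rule I},\qquad CnL\sqrt{\frac LN}\quad\text{under Rule II}.$$
Under Rule I, $(\ell+L)/m\le8L^2\ell/d$ and $\Gamma=n^2\ell/d$. Under Rule II, $\ell>m/64$ gives $\Gamma\ge n^2/(256L)$. Both errors are therefore at most $CL^2\sqrt{\Gamma/N}$.

*Adaptive contexts.* Let $\xi^{(j)}$ be the noise part after $j$ regular updates, held constant after the last one. Before multiplication by $R$, an update has conditional mean $(I-\alpha\Lambda/2)\xi^{(j)}$. By Lemma 2, the squared norm of this mean is at most $(1+C\alpha^2nL^2)\|\xi^{(j)}\|^2$.

The centered remainder is $-\alpha(K-\Lambda/2)\xi^{(j)}-\alpha\eta v/\hat W$. Lemmas 1(c) and 2(ii) give
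$$|\xi^{(j+1)}|_p^2\le(1+C\alpha^2nL^3)\,|\xi^{(j)}|_p^2+\frac{C\alpha^2nL^2}{m\tau^2}.$$
By (4), $|\xi^{(j)}|_p^2\le CL^4\Gamma/(N\tau^2)$ for all $j\le N$. Markov's inequality, a union bound over at most $T$ updates, and (5) finish the proof. ∎

#### 1) Proof of Theorem 1

Fix a block. Work on the event that the conclusions of Lemmas 2, 3 and 6 hold in all layers. Its complement has probability at most $C/T^2$ and contributes $O(1)$ to the regret.

Put $\varepsilon_{k,t}=3\tau\|b_{k,t}\|$. If layer $k$ passes in round $t$, every arm in its incoming set has prediction error at most $2^{-k}+\varepsilon_{k,t}$. The elimination rule then has two consequences.

- The best mean reward in $S$ falls by at most $2\varepsilon_{k,t}$. Indeed, if the best arm is removed, the arm with the highest estimate beats its estimate by more than $2^{1-k}$.
- Every survivor has mean reward within $4\cdot2^{-k}+2\varepsilon_{k,t}$ of the best incoming arm.

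Thus a round that ends at layer $k$ has regret at most $8\cdot2^{-k}+2\sum_{j<k}\varepsilon_{j,t}$. This includes $k=L+1$, meaning that all layers pass. By Lemmas 3 and 4, the expected regret of the block is at most
$$C+8\sum_{k=1}^L2^{-k}\min\{N_k,H\}+CL\tau H(1/T+B').$$
The sum is at most
$$Cn^3L^5+C\sum_k\min\{2^kL^4\Gamma,\,2^{-k}H\}\le Cn^3L^5+CL^2\sqrt{\Gamma H}.$$
The term $L\tau H/T$ is absorbed because $\tau\le6\sqrt n$. There are at most $2T/H$ blocks, and their variations sum to at most $B_T$. ∎

#### 2) Proof of Theorem 2

**Common setup.** We average over a random environment, so we may take the policy to be deterministic. Only $A'\le A$ arms are distinct, and the others are identified with arm 1. In every part, $\log A'\le Cd$.

Let the $g_{a,t}$ be independent standard Gaussian vectors, and put $\nu=C_1\sqrt n$. In the *unplanted* environment, $x_{a,t}=g_{a,t}/\nu$ and $\theta^*=\nu\phi$. The vector $\phi$ is redrawn independently every $H$ rounds; we call these stretches epochs. Except in (b), its scale is $s=c_1\sqrt{n/(dH)}$. We choose $C_1$ large and then $c_1$ small.

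We may assume that $P_t$ has $d$ orthonormal rows, since this loses no information, and we multiply the observations by $\nu$. In the unplanted environment, the $z_{a,t}$ are then independent $\mathcal N(0,I_d)$ vectors, independent of $\phi$ and the past. In particular, $\mathbb E\|z_{a_t,t}\|^2\le\mathbb E\max_a\|z_{a,t}\|^2\le Cd$. Given these vectors and $\phi$, the reward has law
$$\mathcal N\big(z_{a_t,t}^\top P_t\phi,\ 1+\|\phi\|^2-\|P_t\phi\|^2\big).\tag{8}$$

To enforce the norm constraints, discard environments in which some standard Gaussian vector used in the construction has norm above $\nu/2$. There are at most $e^{Cn}$ such vectors, so a large $C_1$ makes this event as unlikely as any prescribed constant. In each part, bounding the regret by twice the sum of the largest absolute mean rewards shows that $|\mathcal R(T)|_2$ is at most $C$ times our lower bound on its mean. This $C$ does not depend on $C_1$ or $c_1$. By Cauchy–Schwarz, discarding loses at most half of the bound. Some remaining environment then proves the claim.

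**(a)** Take $A'=\min\{A,\lfloor e^d\rfloor\}$, $H=T$ and $\phi\sim\mathcal N(0,s^2I)$. After discarding, $\|\theta^*\|\le\nu^2s/2\le1$, because $T\ge n^3$.

A Gaussian with mean $\mathsf m(\phi)$ and variance $\mathsf v(\phi)$ has Fisher information of trace $\|\nabla\mathsf m\|^2/\mathsf v+\|\nabla\mathsf v\|^2/(2\mathsf v^2)$. For (8), this is at most $\|z_{a_t,t}\|^2+1/2$. Fisher information adds over rounds, so $\mathcal I\le CdT$.

Let $\bar\phi_t$ be the posterior mean before round $t$. By Lemma 1(d),
$$\mathbb E\|\bar\phi_t\|^2\le ns^2-\frac{n^2}{CdT+n/s^2}\le CdTs^4\le\frac{ns^2}4 .$$
Let $\mathsf M\ge c\sqrt{\min\{\ell,d\}}$ be the expected maximum of $A'$ independent standard normals. The best arm has expected reward $\mathsf M\,\mathbb E\|\phi\|\ge\mathsf Ms\sqrt{2n/\pi}$. The current contexts are independent of $\phi$ and the past, so the agent's expected reward is
$$\mathbb E[g_{a_t,t}^\top\bar\phi_t]\le\mathsf M\,\mathbb E\|\bar\phi_t\|\le\mathsf Ms\sqrt n/2 .$$
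The regret is at least $T\mathsf Ms\sqrt n/4$, as claimed.

**(b)** Use the construction of (a) in the first $4d$ coordinates, with $\nu=C_1\sqrt{4d}$ and $s=\nu^{-2}$. Even given $\phi$, the conditional mean of $g_{a,t}$ given the observations is $P_t^\top z_{a,t}$. Since $P_t$ is independent of $\phi$, the agent's expected reward is at most $\mathsf M\,\mathbb E\|P_t\phi\|\le\mathsf Ms\sqrt d$. The best arm earns at least $1.5\,\mathsf Ms\sqrt d$. The regret is therefore at least $cT\mathsf M/\sqrt d$.

**Hiding one arm.** Parts (c) and (d) *plant* an arm. In each round, a uniformly random index $a^\circ$ has a vector added to its context, which shifts its observation by some $\psi_t$. Fix $\phi$ and the past. We claim that the planted and unplanted rounds can be coupled so that their observations agree and $a_t\ne a^\circ$, except with probability
$$2\sqrt{e^{\|\psi_t\|^2}/A'}.\tag{9}$$

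Put $Z_a=\exp(\psi_t^\top z_{a,t}-\|\psi_t\|^2/2)$. Restricted to $\{a_t\ne a^\circ\}$, the planted law of the projected contexts and the reward has density $\sum_{a\ne a_t}Z_a/A'$ with respect to the unplanted law. Under the latter, the $Z_a$ are independent, with mean 1 and second moment $e^{\|\psi_t\|^2}$. The expected distance of the density from 1 is at most
$$\mathbb E\Big|1-\frac1{A'}\sum_aZ_a\Big|+\frac{\mathbb E\max_aZ_a}{A'}.$$
Each term is at most half of (9), which proves the claim.

**(c)** Take $A'=T^3$ and $H=\lceil(nT/(B\sqrt d))^{2/3}\rceil$, so that $n^2/d\le H\le T$. Let $\phi=s\omega$ for a uniform unit vector $\omega$. Then $\|\theta^*\|=\nu s\le1$ and $B_T\le2\nu sT/H\le B$. With $\kappa=\frac15\sqrt{n/d}$, set
$$x_{a,t}=\big(g_{a,t}+\kappa\,\omega\,\mathbb 1\{a=a^\circ\}\big)/\nu,\qquad\text{so that }\psi_t=\kappa P_t\omega .$$

Fix an epoch and condition on its past. Let $\mathbb P_1$ be the unplanted law of $\omega$ and the observations. Let $\mathbb P_0$ further replace the rewards by independent $\mathcal N(0,1+s^2)$ variables. Under $\mathbb P_0$, the vector $\omega$ is independent of the observations. By (8),
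$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac12\sum_t\mathbb E_0\big[(z_{a_t,t}^\top P_t\phi)^2+\|P_t\phi\|^2\big]\le\frac{CHs^2d}n=Cc_1^2 .$$

Lemma 1(a) gives $\mathbb P_0(\max_t\|\psi_t\|>1)\le Te^{-10d}$. By Pinsker's inequality, this event has $\mathbb P_1$-probability at most $1/4$. The hypotheses force $T\ge n^2\ge256$. By (9), the planted arm is never played during the epoch with probability at least $3/4-4/\sqrt T\ge1/2$.

The planted arm has expected reward $s\kappa$, while the agent earns at most $s\kappa/2+s\sqrt{2\log A'}$. Since $d\le cn/\log T$, each round has expected regret at least $s\kappa/4\ge cn/(d\sqrt H)$. Substituting $H$ proves (c).

**(d)** Take $A'=\lceil e^{50d}\rceil$, $\phi\sim\mathcal N(0,s^2I)$ and
$$H=\min\big\{T,\ \lceil(n^{3/2}T/(B\sqrt d))^{2/3}\rceil\big\}\ge n^4 .$$
After discarding, $\|\theta^*\|\le\nu^2s/2\le1$. Moreover $B_T\le\nu^2sT/H\le B$ if $H<T$, and $B_T=0$ otherwise.

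Within an epoch, the environment computes the Gaussian posterior $\mathcal N(\bar\phi_t,V_t)$ of $\phi$ from the agent's past observations, as if rewards had law $\mathcal N(z_{a_t,t}^\top P_t\phi,1)$. Let $\Pi_t$ project onto a hyperplane orthogonal to $\bar\phi_t$, and set
$$x_{a,t}=\Pi_t\big(g_{a,t}+s^{-1}\phi\,\mathbb 1\{a=a^\circ\}\big)/\nu .$$
We may take the orthonormal rows of $P_t$ inside this hyperplane. Then $\psi_t=P_t\phi/s$.

Let $\mathbb P_1$ be the law without planting. Let $\mathbb P_0$ further give the rewards conditional variance 1, which makes the computed posterior exact. Under $\mathbb P_1$, that variance lies in $[1,1+\|\phi\|^2]$. Hence
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le H\,\mathbb E\|\phi\|^4/4\le Cc_1^4n^4/H\le Cc_1^4 .$$

Under $\mathbb P_0$ and given the past, $\psi_t$ is a centered Gaussian with covariance at most $I$. Thus $\|\psi_t\|\le6\sqrt d$ except with probability $e^{-12d}$. For such $\psi_t$, the quantity (9) is at most $2e^{-7d}$. Combine this with Pinsker's inequality and $T\le e^d$. The planted law and $\mathbb P_0$ can be coupled so that, with probability at least $399/400$, they share $\phi$ and all observations, and the planted arm is never played.

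We have $V_t\preceq s^2I$ and $\mathbb E_0\operatorname{tr}V_t^{-1}\le n/s^2+CdH$. Since $\operatorname{tr}V_t\ge n^2/\operatorname{tr}V_t^{-1}$, Jensen's inequality gives
$$\mathbb E_0\|\Pi_t\phi\|^2\ge\mathbb E_0\operatorname{tr}V_t-s^2\ge ns^2/2 .$$
The regret of round $t$ is at least
$$s^{-1}\|\Pi_t\phi\|^2\,\mathbb 1\{a_t\ne a^\circ\}+(g_{a^\circ,t}-g_{a_t,t})^\top\Pi_t\phi .$$
Use the coupling, Cauchy–Schwarz and $(\mathbb E\|\phi\|^4)^{1/2}\le2ns^2$. The expectation of this quantity is at least
$$ns/2-ns/10-s\sqrt{2n\log A'}\ge ns/4,$$
because $d\le cn$. The total regret is at least $cn^{3/2}T/\sqrt{dH}$, and substituting $H$ proves (d). ∎

## References

[1] S. Ghoorchian, E. Kortukov, and S. Maghsudi, "Bayesian non-stationary linear bandits for large-scale recommender systems," arXiv:2202.03167.

[2] X. Yu, M. R. Lyu, and I. King, "CBRAP: Contextual bandits with random projection," *AAAI*, 2017. Corrected analysis: X. Yu, arXiv:1903.08600.

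[3] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," *JMLR*, 2002.

[4] W. Chu, L. Li, L. Reyzin, and R. Schapire, "Contextual bandits with linear payoff functions," *AISTATS*, 2011.

[5] Y. Li, Y. Wang, and Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," *COLT*, 2019.

[6] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[7] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170.

[8] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.

[9] Z. Hu, Y. Yao, J. Zhang, and Z. Zhou, "Dynamic regret for non-stationary linear bandits via misspecification reductions," arXiv:2607.02891.

[10] K. Takemura et al., "A parameter-free algorithm for misspecified linear contextual bandits," *AISTATS*, 2021.

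[11] I. Kuzborskij, L. Cella, and N. Cesa-Bianchi, "Efficient linear bandits through matrix sketching," *AISTATS*, 2019.

[12] D. Bouneffouf, I. Rish, G. Cecchi, and R. Féraud, "Context attentive bandits: Contextual bandit with restricted context," *IJCAI*, 2017.

[13] G. Dasarathy, V. Gattani, and L. Jain, "Stochastic linear bandits with partially observed actions," arXiv:2607.08971.

[14] O. Hanna, L. Yang, and C. Fragouli, "Learning in distributed contextual linear bandits without sharing the context," arXiv:2206.04180.

[15] S. Agrawal and N. Goyal, "Thompson sampling for contextual bandits with linear payoffs," *ICML*, 2013.

[16] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson, "An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits," *NeurIPS*, 2020.

[17] A. Wagenmaker, J. Katz-Samuels, and K. Jamieson, "Experimental design for regret minimization in linear bandits," *AISTATS*, 2021.

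[18] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Efficient learning with partially observed attributes," *ICML*, 2010.

[19] E. Hazan and T. Koren, "Linear regression with limited observation," *ICML*, 2012.

[20] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," *COLT*, 2023.

[21] D. Huang, J. Niles-Weed, J. Tropp, and R. Ward, "Matrix concentration for products," *Foundations of Computational Mathematics*, 2022.

[22] L. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[25] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, 2003.

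[26] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," *Geometric Aspects of Functional Analysis*, 2017.

[27] É. Ricard and Q. Xu, "A noncommutative martingale convexity inequality," *Annals of Probability*, 2016.

[28] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*, Wiley, 1968.
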